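# Emulating Any Finite State Machine with Output Feedback Alone: Two Errors per Window

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network that remembers only its last $m$ inputs and its last $m$ binary outputs can implement just a subclass of the finite state machines, the finite memory machines. We ask how close it can come to all the others, in real time and on worst-case inputs. We show that for $m\ge 8N$ every machine with $N$ states can be emulated with two wrong outputs per $m-4N$ steps. The network errs on purpose, and its errors record the state. No smaller constant works for all machines, however many input taps are added.

We also find how the optimal error rate scales with machine size. If $N$ grows like $m^\alpha$, with $\alpha>0$ not an integer, the rate is asymptotic to $(\lfloor\alpha\rfloor+2)/m$. If $N$ is superpolynomial, but at most $2^{\rho m}$ for some $\rho<1$, it is asymptotic to the solution of $h(\varepsilon)=(\log N)/m$, where $h$ is the binary entropy. By contrast, a network whose taps hold the correct past outputs, as in teacher forcing, can be made to err about $\frac12\log N$ times per window.

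## 1 Introduction

### 1.1 Background

The recurrent networks of (Narendra and Parthasarathy, 1990) have tapped delay lines on the input and the output, and no other memory. With a hard limiter at the output they implement exactly the *finite memory machines* (FMMs), a classical subclass of the finite state machines (FSMs) (Kohavi, 1978). This correspondence was used in (Giles et al., 1994) to learn machines with hundreds of states. That paper also points out that the four-state Dual Parity machine is out of reach for any number of taps.

We ask how far out of reach such machines are. That is, what fraction of its outputs must a network with $m$ output taps get wrong? The output line has two jobs here, since it carries the answers and is also the only place where the network can write. A wrong answer may therefore be worth giving.

### 1.2 Earlier Work on Short Memories

Exact simulation is possible if the rules are relaxed. Every FSM can be realized with a single binary feedback loop, provided the loop need not carry the output (Friedman, 1966). Closest to our question is the result that an FMM can simulate any FSM with a slowdown (Siegelmann et al., 1997). The idea of keeping the state on the output line is already present there. We allow neither a hidden line nor extra time steps.

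Approximation by a finite window has been studied for predictors that see the true past (Feder et al., 1992). For hidden Markov models with $N$ states, a window of order $(\log N)/\varepsilon$ is sufficient, and in general necessary, for average Kullback–Leibler error $\varepsilon$ (Sharan et al., 2018). A barrier of the same order holds in our setting under teacher forcing. A network that sees its own past outputs passes it.

Several of our tools are borrowed. Lemma 1 is a form of the volume argument of (Berlekamp, 1964). Our first construction is related to comma-free codes (Golomb et al., 1958), but its codewords must stay close to a signal that an adversary reveals one bit at a time. Our second combines synchronizing prefixes (Gilbert, 1960), random list codes (Elias, 1991) and short disambiguating tags (Guruswami, 2003). The rate $h(\varepsilon)$ is familiar from information embedding with a host signal known in advance (Barron et al., 2003). Our lower bound counts periodic orbits, the obstruction that also appears in the embedding theorem of (Krieger, 1982), and uses the argument of (Johnson, 1962).

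## 2 Finite State and Finite Memory Machines

Inputs and outputs are binary, time starts at $0$, and logarithms are to base 2. We write $u[a,b)$ for $u(a)\cdots u(b-1)$. The *weight* of a word is its number of ones, and
$$V(w,k)=\sum_{i=0}^{k}\binom wi,\qquad V(w,-1)=0 .$$
The inverse $h^{-1}$ of the binary entropy takes values in $[0,\frac12]$.

### 2.1 Finite State Machines

**Definition 1** An FSM $\mathcal M$ consists of a finite state set $Q$, an initial state $x(0)$, a transition function $\delta$ and an output function $\lambda$. On input $u$ it produces the states $x(t+1)=\delta(x(t),u(t))$ and the outputs $r(t)=\lambda(x(t),u(t))$. □

For a word $v$, $\delta(q,v)$ is the state reached from $q$, and $\lambda(q,v)$ is the whole output word produced on the way. An FSM is *strongly connected* if every state can be reached from every other.

### 2.2 Finite Memory Machines

**Definition 2** An FSM is an *$(n,m)$-machine* if, for runs of length $\max(n,m)$ from an unknown state, the last $n$ inputs and the last $m$ outputs determine the final state. An FMM is an FSM that is an $(n,m)$-machine for some $n$ and $m$. □

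### 2.3 Error Rates

We use $r$ for the output of the target machine and $y$ for the output of its emulator.

**Definition 3** The *error rate* of an emulator is
$$\sup_u\ \limsup_{T\to\infty}\ \frac1T\,\#\{t<T: y(t)\ne r(t)\},$$
where $u$ ranges over all infinite inputs. Let $\varepsilon(\mathcal M,m)$ be its infimum over all $(m,m)$-machines. Let $\varepsilon^*(\mathcal M,m)$ be its infimum over all $(n,m)$-machines with $n$ arbitrary. Let $\varepsilon_N(m)$ and $\varepsilon^*_N(m)$ be the respective maxima over targets with at most $N$ states. □

Clearly $\varepsilon_N^*(m)\le\varepsilon_N(m)$.

## 3 Recurrent Networks with Output Feedback

The output of an $(n,m)$-machine satisfies
$$y(t)=f\big(u(t-n),\dots,u(t),\ y(t-m),\dots,y(t-1)\big),\qquad t\ge\max(n,m), \tag{1}$$
for some logic function $f$. Implementing $f$ by a multilayer threshold network gives the recurrent architecture of Section 1.1.

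Conversely, any causal rule that satisfies (1) is the behavior of an $(n,m)$-machine. Its states are the possible tap contents, together with the input words shorter than $\max(n,m)$, which serve for start-up. It therefore suffices to verify (1) for our emulators. If the target is strongly connected, the start-up states can be avoided: run the emulator around a long closed walk of the target, and use the resulting taps as initial values.

In *teacher forcing* (Williams and Zipser, 1989), the values $y$ on the right side of (1) are replaced by the correct values $r$.

## 4 Emulating Finite State Machines

The theorems of this section are proved in the Appendix.

### 4.1 A Small Machine of Infinite Order

The Dual Parity machine outputs 1 when the numbers of zeros and of ones read so far are both even. At even times it outputs 0. At odd times the two counts are either both even or both odd.

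Let $m\ge6$. Consider the emulator that gives the correct output, except that at an odd time preceded by $m-4$ zero outputs it always outputs 1. Any $m-2$ consecutive outputs then contain a 1. So at time $T\ge m$ the taps show some $y(s)=1$ with $s\le T-3$. The time $s$ is odd and the output $y(s+2)$ is correct, so $y(s+2)$ reveals both parities. The later inputs then give the present state. Thus the emulator is an $(m,m)$-machine, and its error rate is at most $1/(m-3)$.

### 4.2 Two Errors per Window

For a general target, the correct output of one state may imitate a deliberate error of another. The network also has no clock to tell it where to look. Both difficulties can be overcome with very few errors.

**Theorem 1** Let $\mathcal M$ have at most $N$ states, and let $k,w$ be positive integers with $N(w+1)\le V(w,k)$. For every $m\ge4w$ there is an $(m,m)$-machine that, on every input, makes at most $k$ errors in each successive block of $m-2w$ steps. Its logic function can be evaluated in time polynomial in $N$ and $m$. In particular, taking $k=2$ and $w=2N$,
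$$\varepsilon(\mathcal M,m)\le\frac{2}{m-4N}\qquad\text{for } m\ge 8N .$$
□

The corresponding threshold network therefore has polynomial size. For large $m$, the next theorem shows that the bound is within a factor of about two for each individual machine to which it applies.

**Theorem 2** If $\mathcal M$ is minimal and strongly connected, has $N$ states, and is not an FMM, then $\varepsilon(\mathcal M,m)\ge 1/(m+2N)$. □

In particular, the optimal rate for Dual Parity is $(1+o(1))/m$.

### 4.3 Large Machines

Our hard target is a linear feedback shift register that can be paused. Let $a$ generate the multiplicative group of the field $\mathbb F_{2^d}$, and let $\varphi:\mathbb F_{2^d}\to\mathbb F_2$ be a nonzero linear map. The states of $\mathcal L_d$ are the nonzero field elements, and the initial state is 1. On input 0 the machine stays where it is and outputs 0. On input 1 it moves from $x$ to $ax$ and outputs $\varphi(x)$.

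**Theorem 3** Let $N=2^d-1$ and $0<\varepsilon<\frac12$. If some $(n,m)$-machine emulates $\mathcal L_d$ with error rate at most $\varepsilon$, then
$$(1-2\varepsilon)^2N\le 2^{m\,h(\varepsilon)}, \tag{2}$$
and for every integer $k>\varepsilon m$,
$$(1-2\varepsilon)^2N\le 1+\frac{k^2\,V(m,k-1)}{m\,(k-\varepsilon m)} . \tag{3}$$
□

For fixed $d\ge2$, inequality (3) with $k=2$ gives
$$\liminf_{m\to\infty}m\,\varepsilon^*(\mathcal L_d,m)\ge2-\frac4{N-1}.$$
So the constant 2 in Theorem 1 cannot be lowered. Our main theorem lets the machine grow with the window.

**Theorem 4** Let $m\to\infty$, and let $N$ depend on $m$.

(a) If $N/m^{k-2}\to\infty$ and $N/m^{k-1}\to0$ for a fixed integer $k\ge2$, then $\varepsilon_N(m)$ and $\varepsilon_N^*(m)$ are both $(k+o(1))/m$.

(b) If $\log N/\log m\to\infty$ and $\limsup(\log N)/m<1$, then both are
$$(1+o(1))\,h^{-1}\!\left(\frac{\log N}{m}\right).$$
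□

### 4.4 Teacher Forcing

**Theorem 5** For all $n$, $m$ and $f$, the teacher-forced error rate on $\mathcal L_d$ is at least $\dfrac{d-1}{2(m+d)}$. □

### 4.5 Discussion of Results

Part (a) of Theorem 4 describes a staircase. With $k$ errors per window a network can follow on the order of $m^{k-1}$ states, although there are on the order of $m^k$ error patterns. In effect, one error marks a position and the other $k-1$ are read relative to it. Part (b) implies that a fixed error rate $\varepsilon<\frac12$ costs $(1+o(1))(\log N)/h(\varepsilon)$ output taps. In both ranges, input taps beyond the first $m$ make no difference to leading order.

Theorems 1 and 5 show that correct feedback can be harmful. On $\mathcal L_d$, with $m$ large, every teacher-forced network can be made to err at least about $d/2$ times per window. The best free-running network errs about twice.

## 5 Conclusions

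Networks with only output feedback implement a narrow class of FSMs exactly, yet they come within about two errors per window of every fixed FSM. We have determined the optimal worst-case error rate, to leading order, from slowly growing machines up to exponentially large ones.

Some cases remain. When $N$ is of exact order $m^j$ for an integer $j\ge1$, Theorem 4 and monotonicity in $N$ only place the number of errors per window between $j+1$ and $j+2$. We have not found the exact constant for each fixed machine, nor treated $N\ge2^{m-o(m)}$. Finally, our results concern representation. It would be interesting to know whether training without teacher forcing can discover useful errors of this kind.

## Appendix: Storing the State in the Errors

We first construct a code that is written in short bursts. We then give a second construction for exponentially large machines, prove the lower bounds, and combine the results.

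### Avoiding a List of Words On Line

**Lemma 1** Suppose a reference word and fewer than $V(w,k)$ rival words, all of length $w$, are revealed one position at a time. There is a rule that writes each bit after seeing that position, and whose result differs from every rival and differs from the reference in at most $k$ places. □

**Proof:** Call a rival *alive* if it agrees with everything written so far. We maintain the following invariant: with $j$ positions and $b\ge0$ deviations remaining, fewer than $V(j,b)$ rivals are alive. It holds at the start. We use the identity
$$V(j,b)=V(j-1,b)+V(j-1,b-1).$$

If fewer than $V(j-1,b)$ live rivals agree with the reference in the next position, write the reference bit. Otherwise fewer than $V(j-1,b-1)$ live rivals have the opposite bit. This forces $V(j-1,b-1)>0$, so $b\ge1$, and we write the opposite bit. The invariant is kept in both cases. At the end $V(0,b)=1$, so no rival is alive.

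Q.E.D.

### Constructing the Burst Code

Assume $N(w+1)\le V(w,k)$, and order the states. For each state $q$ and each input word $v$ with $|v|\le w$, we shall define an output word $c_q(v)$ of length $|v|$. It is the beginning of a *burst* that announces $q$.

For $p\in Q$ and $1\le i\le w$, put
$$
D_{p,i}(v)=\begin{cases}\lambda(p,v)&\text{if }|v|\le i,\\[2pt] \lambda(p,v')\;c_{\delta(p,v')}(v'')&\text{if } v=v'v''\text{ with } |v'|=i<|v|.\end{cases}
$$
This is the output of an emulator that starts in $p$, answers correctly for $i$ steps, and then begins a burst.

The key point is that a burst need only differ from bursts that start at the same time or later. Bursts that start earlier depend on older inputs, and avoiding them as well would create an unbounded chain of dependence.

**Lemma 2** The words $c_q(v)$ can be chosen so that $c_q(v')$ is a prefix of $c_q(v)$ whenever $v'$ is a prefix of $v$, and so that for $|v|=w$:

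1. $c_q(v)$ differs from $\lambda(q,v)$ in at most $k$ places;
2. $c_q(v)\ne c_p(v)$ for all $p\ne q$;
3. $c_q(v)\ne D_{p,i}(v)$ for all $p$ and $i$. □

**Proof:** We use induction on $|v|$ and, for a given length, on $q$. The empty input gives the empty word.

For the state $q$, apply the rule of Lemma 1 with reference $\lambda(q,\cdot)$. The rivals are $c_p(\cdot)$ for $p<q$, and all the $D_{p,i}(\cdot)$. There are at most $N-1+Nw<V(w,k)$ of them.

When the last bit of $c_q(v)$ is to be chosen, every rival is already defined on $v$. For $c_p$ this holds because $p<q$. For $D_{p,i}$ it holds because $|v''|<|v|$. By induction, each rival extends its value on the preceding prefix of $v$ by one bit. So the rule can take its next step, and we append the chosen bit.

The prefix property holds by construction. The three listed properties follow from Lemma 1.

Q.E.D.

### A Proof that Bursts Give Finite Memory

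**Proof of Theorem 1:** Let $P=m-2w$, so that $P\ge2w$. Starting at each multiple $t$ of $P$, the emulator outputs the burst $c_{x(t)}(u[t,t+w))$. At all other times it outputs the correct value. By Lemma 2 this rule is causal and makes at most $k$ errors per block of $P$ steps. It remains to verify (1).

Call a time $t$ a *match* if $y[t,t+w)=c_q(u[t,t+w))$ for some $q$. Every multiple $t$ of $P$ is a match, and by property 2 its only possible $q$ is $x(t)$.

Suppose instead that $t\bmod P\ge w$, and let $i=\min(w,\,P-(t\bmod P))$. Then
$$y[t,t+w)=D_{x(t),i}(u[t,t+w)),$$
so by property 3 the time $t$ is not a match.

It follows that a time $t\ge w$ is a multiple of $P$ if and only if $t$ is a match and none of $t-w,\dots,t-1$ is. Indeed, the $w$ times before a multiple of $P$ have residues at least $P-w\ge w$, so they are not matches. Any other match has residue between $1$ and $w-1$, so a multiple of $P$ lies among the $w$ times before it.

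This test reads only the inputs and outputs in $[t-w,t+w)$. At time $T\ge m$ the taps cover $[T-m,T)$, so the test can be applied to every $t$ from $T-m+w$ to $T-w$. These $P+1$ times include a multiple $t$ of $P$. The taps therefore reveal the position of $t$ relative to $T$, and the state $x(t)$. Together with the inputs, these determine $T\bmod P$ and all of $x(t),\dots,x(T)$, including the state at the start of the current block. With $u(T)$ they determine $y(T)$. This proves (1).

To evaluate $f$, compute $c_q(v)$ for all states $q$ and all contiguous subwords $v$ of the input window with $|v|\le w$, in the order of Lemma 2. There are polynomially many such words, each with at most $N(w+1)$ rivals. On tap contents for which decoding fails, set $f=0$.

Finally, $V(2N,2)=1+N(2N+1)$, so $k=2$ and $w=2N$ satisfy the hypothesis.

Q.E.D.

### Spreading the State over the Whole Window

A burst occupies only part of the window. When $N$ is exponential in $m$ this loses a constant factor, so we need a second construction.

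**Lemma 3** Fix $0<\beta<\frac12$ and $0<\rho<h(\beta)$. If $N\le2^{\rho m}$, then $\varepsilon_N(m)\le\beta+o(1)$ as $m\to\infty$. □

**Proof:** Choose an integer $J\ge1$ and a number $\sigma>0$ with
$$\frac{J}{J+2}\,h(\beta)>\rho+\sigma,$$
and put $K=\lceil3/\sigma\rceil$. Define
$$g=\Big\lfloor\sqrt{m/(J+2)}\Big\rfloor,\qquad B=g^2,\qquad b=(g-1)(g-2),\qquad S=\binom{b}{\lfloor\beta b\rfloor}.$$
Then $(J+2)B\le m$ and $\log S=(1+o(1))\,h(\beta)\,m/(J+2)$. Hence $N/S^J\le2^{-\sigma m}$ for large $m$.

*The emulator.* Frame $j$ consists of the times $[jB,(j+1)B)$, divided into $g$ consecutive rows of $g$ bits. The output in a frame is as follows.

- The first row is all ones, and every other row begins with 0.
- The rest of the second row encodes $j\bmod J$ and a *tag* in $\{1,\dots,K\}$, specified below. There is room for these when $m$ is large.
- The remaining $b$ positions form the *payload*. Here the emulator outputs the correct values plus, modulo 2, the word $Z(j\bmod J,\,x(jB))$.

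The table $Z$ assigns to each residue and each state a word of length $b$ and weight $\lfloor\beta b\rfloor$. The error rate is at most $\beta+(B-b)/B\le\beta+3/g$.

*Short lists.* Suppose we are given the residue of a frame, together with an input word and payloads for $J$ consecutive frames starting there. Call a state *consistent* if the payload rule, started from that state, produces those payloads. The *list* for these data is the set of states that the consistent states reach at the end of the $J$ frames. We claim that $Z$ can be chosen so that every list has fewer than $K$ members.

Choose the entries of $Z$ independently and uniformly. Fix the data, and fix $K$ starting states that reach distinct final states. Since $\mathcal M$ is deterministic, these $K$ runs are in distinct states at every time. The $J$ frames have distinct residues. So the runs consult $JK$ different entries of $Z$, and consistency prescribes the value of each. The probability that all $K$ states are consistent is therefore at most $S^{-JK}$. Summing over the data and the starting states gives at most
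$$J\,2^{JB}\,2^{Jb}\,(N/S^J)^K\le J\,4^m\,2^{-3m}<1$$
for large $m$. This proves the claim, and we fix such a table.

For $j\ge J$, let $\Lambda_j$ be the list for frames $j-J,\dots,j-1$ of the actual run. It contains $x(jB)$. The tag of frame $j$ is the rank of $x(jB)$ in $\Lambda_j$, under a fixed order of the states. For $j<J$ the tag is 1. This rule is causal.

*Finite memory.* The word $1^g0$ occurs only at the start of a frame. Indeed, any $g$ consecutive positions contain the first position of a row. If they are all ones, that row is the first row of a frame. If they began before that row, the next bit would lie in that row and would be 1.

So at time $T\ge m$ the taps reveal the frame boundaries. Let $j=\lfloor T/B\rfloor-1$ be the last complete frame. Since $(J+2)B\le m$, we have $j>J$, and frames $j-J,\dots,j$ all lie in the taps. Frame $j$ gives $j\bmod J$ and its tag. We can therefore compute $\Lambda_j$ and $\Lambda_{j+1}$, and read off $x(jB)$. The inputs then give $x((j+1)B)$ and $x(T)$. These determine the tag and the error pattern of the current frame, and with $u(T)$ they determine $y(T)$. Thus (1) holds with $n=m$.

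Q.E.D.

### Lower Bounds on the Error Rate

**Proof of Theorem 2:** Since $\mathcal M$ is not an $(m,m)$-machine, there are states $p,p'$ and a word $v$ of length $m$ with
$$\lambda(p,v)=\lambda(p',v),\qquad \delta(p,v)\ne\delta(p',v).$$
In a minimal machine with $N$ states, any two distinct states give different outputs on some word of length at most $N-1$ (Moore, 1956). Let $z$ be such a word for the two final states.

After any input history, there are words $s$ and $s'$ of length less than $N$ that lead $\mathcal M$ to $p$ and $p'$. Suppose an $(m,m)$-machine made no error on either of the continuations $svz$ and $s'vz$. Its taps would be the same after $sv$ as after $s'v$. It would then give the same output on $z$ in both cases, a contradiction.

So every history can be extended by at most $m+2N$ letters so as to cause a new error. Repeating this gives the required input.

Q.E.D.

**Proof of Theorem 3:** For each state $x$, feed ones until $\mathcal L_d$ reaches $x$, and then feed zeros forever. Eventually the input taps are all zero. From then on the output taps evolve under a map $G:\{0,1\}^m\to\{0,1\}^m$ that does not depend on $x$. They therefore enter a cycle $C(x)$ of $G$. Distinct cycles of a map are disjoint.

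The correct output on zeros is 0, so the density of ones produced along $C(x)$ is at most $\varepsilon$. Each output stays in the taps for $m$ steps. Hence the words of $C(x)$ have mean weight at most $\varepsilon m$.

Next we show that few states can share a cycle. Suppose $C(x_1)=\dots=C(x_K)$ for distinct states $x_i$. In each of these $K$ runs, stop the zeros at a late time at which the output taps hold one chosen word of the cycle, and then feed ones forever. The emulator produces the same sequence $z(0),z(1),\dots$ in all $K$ runs, while the correct sequences are $\varphi(a^tx_i)$.

For $T$ a multiple of $N$, define unit vectors in $\mathbb R^T$ by
$$X_i(t)=\frac{(-1)^{\varphi(a^tx_i)}}{\sqrt T},\qquad Y(t)=\frac{(-1)^{z(t)}}{\sqrt T},\qquad 0\le t<T .$$
For $i\ne j$, the element $a^t(x_i+x_j)$ runs equally often through all nonzero field elements. So $\langle X_i,X_j\rangle=-1/N<0$. The bound on the error rate gives $\langle X_i,Y\rangle\ge1-2\varepsilon-o(1)$ as $T\to\infty$. Therefore
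$$K(1-2\varepsilon)-o(1)\le\Big\langle\sum_iX_i,\,Y\Big\rangle\le\Big\|\sum_iX_i\Big\|\le\sqrt K .$$
Thus $K\le(1-2\varepsilon)^{-2}$, and there are at least $(1-2\varepsilon)^2N$ distinct cycles $C(x)$.

Each of these cycles contains a word of weight at most $\varepsilon m$. The standard bound $V(m,\lfloor\varepsilon m\rfloor)\le2^{mh(\varepsilon)}$ now gives (2).

For (3), consider one of these cycles other than $\{0^m\}$. It produces at least one 1 per period, so its length is at least $1/\varepsilon>m/k$. By Markov's inequality, at least a fraction $1-\varepsilon m/k$ of its words have weight less than $k$. It thus contains at least $m(k-\varepsilon m)/k^2$ of the $V(m,k-1)$ such words. Since the cycles are disjoint, (3) follows.

Q.E.D.

### The Optimal Error Rate

**Proof of Theorem 4:** It suffices to bound $\varepsilon_N(m)$ from above and $\varepsilon_N^*(m)$ from below. For the lower bounds we use $\mathcal L_d$, with $d$ chosen so that $N/2\le2^d-1\le N$.

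(a) Let $w=\lceil(2k^kN)^{1/(k-1)}\rceil$. Then $w\ge k$ and $w=o(m)$, and
$$V(w,k)\ge(w/k)^k\ge2Nw\ge N(w+1).$$
Theorem 1 gives error rate at most $k/(m-2w)=(k+o(1))/m$.

Conversely, fix $0<\eta<1$. If error rate $(k-\eta)/m$ were achievable for infinitely many $m$, then (3) would give $N=O(m^{k-2})$ for those $m$. This contradicts the hypothesis.

(b) Let $\varepsilon_0=h^{-1}((\log N)/m)$. For the lower bound, fix $0<\gamma<1$. The ratio $h(\gamma x)/h(x)$ is continuous and less than 1 on $(0,\frac12]$, and it tends to $\gamma$ as $x\to0$. So it is bounded by some $\kappa<1$. If error rate $\gamma\varepsilon_0$ were achievable, (2) would give
$$(1-\gamma)^2N/2\le2^{m\,h(\gamma\varepsilon_0)}\le N^\kappa ,$$
which fails for large $N$.

For the upper bound we may pass to a subsequence on which $(\log N)/m$ tends to a limit $\rho_0<1$.

If $\rho_0>0$, apply Lemma 3 with any $\beta\in(h^{-1}(\rho_0),\frac12)$ and any $\rho\in(\rho_0,h(\beta))$. Then let $\beta$ decrease to $h^{-1}(\rho_0)$.

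If $\rho_0=0$, then $\varepsilon_0\to0$, and so $\log N=(1+o(1))\,m\varepsilon_0\log(1/\varepsilon_0)$. Also $m\varepsilon_0\to\infty$, because $m\,h(c/m)=O(\log m)$ for each constant $c$. Fix $\gamma>1$ and $0<\theta<\frac14$, and take $k=\lceil\gamma\varepsilon_0m\rceil$ and $w=\lfloor\theta m\rfloor$. For large $m$ we have $k\le w$ and
$$\log V(w,k)\ge k\log(w/k)=(\gamma+o(1))\log N\ge\log\big(N(w+1)\big).$$
Theorem 1 gives error rate at most $(\gamma+o(1))\,\varepsilon_0/(1-2\theta)$. Now let $\gamma\to1$ and $\theta\to0$.

Q.E.D.

### The Cost of Teacher Forcing

**Proof of Theorem 5:** Use the input $1^j(0^m1^d)(0^m1^d)\cdots$, with $j$ uniform in $\{0,\dots,2^d-2\}$. At the start of each block $1^d$, the state $x$ is uniform over the nonzero field elements. Since $1,a,\dots,a^{d-1}$ is a basis, the linear map
$$x\mapsto\big(\varphi(x),\varphi(ax),\dots,\varphi(a^{d-1}x)\big)$$
is a bijection. So the correct output on the block is a uniform nonzero word of length $d$.

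In all sufficiently late blocks the input taps follow the same pattern, and the $m$ correct outputs before the block are zero. Each teacher-forced prediction in the block is therefore a fixed function of the earlier correct bits of the block. It follows that the map from the correct word to the pattern of errors is a bijection of $\{0,1\}^d$.

The error patterns have total weight $d2^{d-1}$, and omitting the zero word removes at most $d$. The expected number of errors per late block is thus at least
$$\frac{d2^{d-1}-d}{2^d-1}\ge\frac{d-1}2,$$
where the inequality is equivalent to $2^d\ge d+1$. For each $j$ the errors are eventually periodic, so their density exists. Some $j$ then has density at least $(d-1)/(2(m+d))$.

Q.E.D.
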